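\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Am}{\mathbf A}
\newcommand{\Bm}{\mathbf B}
\newcommand{\Dm}{\mathbf D}
\newcommand{\Gm}{\mathbf G}
\newcommand{\Id}{\mathbf I}
\newcommand{\Km}{\mathbf K}
\newcommand{\Mm}{\mathbf M}
\newcommand{\Om}{\mathbf O}
\newcommand{\Qm}{\mathbf Q}
\newcommand{\Rm}{\mathbf R}
\newcommand{\Sm}{\mathbf S}
\newcommand{\Tm}{\mathbf T}
\newcommand{\Um}{\mathbf U}
\newcommand{\Vm}{\mathbf V}
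\newcommand{\Wm}{\mathbf W}
\newcommand{\Xm}{\mathbf X}
\newcommand{\Ym}{\mathbf Y}
\newcommand{\Zm}{\mathbf Z}
\newcommand{\zero}{\mathbf 0}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Thm}{\boldsymbol\Theta}
\newcommand{\Xim}{\boldsymbol\Xi}
\newcommand{\gv}{\mathbf g}
\newcommand{\rv}{\mathbf r}
\newcommand{\uv}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\zv}{\mathbf z}
\newcommand{\dd}{\mathrm d}
\newcommand{\F}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Compressions of the Inverse of a Sum of Random Matrices:\\ An Exact Subordination Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Am,\Bm\in\RR^{N\times N}$ be deterministic positive definite matrices and let $\Om$ be Haar orthogonal. The inverse $(\Om^\top\Am\Om+\Bm)^{-1}$ is usually approximated by the inverse of a scalar shift of $\Bm$. We ask which shifts make this approximation exact on a given test space. For a deterministic $\Um\in\RR^{N\times k}$ of rank $k$, the equation
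\[
\det\Bigl(\Um^\top\bigl[(\Om^\top\Am\Om+\Bm)^{-1}-(\Bm+\kappa\Id_N)^{-1}\bigr]\Um\Bigr)=0
\]
has $k$ positive roots $\kappa_1\le\dots\le\kappa_k$. We prove three results about them.

First, reweight the Haar measure by $\det(\Om^\top\Am\Om+\Bm)^{-k/2}$. Then, for all $N$ and $k\le N$, the joint law of the roots does not depend on $\Um$. It is the law of the eigenvalues $\alpha_l$ of a $k\times k$ corner of $\Om^\top\Am\Om$, reweighted by $\prod_l\det(\Bm+\alpha_l\Id_N)^{-1/2}$.

Second, under the Haar measure itself, each $\kappa_l$ lies stochastically between the corresponding marginals of two such laws, in which $k$ eigenvalues of $\Bm$ are moved to an end of its spectrum. This needs no further assumption, and both bounds are attained.

Third, suppose that both spectra converge and stay in a compact subset of $(0,\infty)$, and that $\Am$ has a non-degenerate limit and no outliers. For every $k=o(N)$ we obtain the large deviations, at speed $Nk$, of the whole $k\times k$ compression of the inverse. The cost of a matrix is the sum of one explicit function over its roots.

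The proofs rest on a mixture formula for products of determinants and on an FKG inequality for successive Schur complements.
\end{abstract}

\section{Introduction}
This paper concerns the distribution of the error in the approximation
\begin{equation}\label{approx}
(\Om^\top\Am\Om+\Bm)^{-1}\approx(\Bm-z^\star\Id_N)^{-1}.
\end{equation}
Here $\Am,\Bm\in\RR^{N\times N}$ are deterministic symmetric positive definite matrices, $\Om$ is a Haar orthogonal matrix, and $z^\star<0$ is the value at the origin of a subordination function of free probability \cite{biane}.

Finite-dimensional versions of subordination are usually approximate identities with an error bound \cite{pastur,kargin,bao}. \c{C}akmak and Opper \cite{CO} recently proved that \eqref{approx} holds almost surely against test matrices made of $\lfloor N^q\rfloor$ rank-one terms, with no orthogonality among the terms. They also showed that a suitably weighted column of the error is asymptotically an isotropic Gaussian vector, whose variance $\tau/N$ is the same for every test vector. Related equivalents are known asymptotically for free sketches \cite{lejeune}, and with finite-size error bounds for matrices with independent rows \cite{derezinski,misiakiewicz,ma}.

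The fact that $\tau$ does not depend on the test vector suggests reversing the question. \emph{Fix a test space and solve for the shifts that make \eqref{approx} exact on it. What is the law of these random shifts, and does it depend on the test space?}

To make this precise, let $\Um\in\RR^{N\times k}$ be deterministic of rank $k$, and put
\[
\Wm\doteq\Om^\top\Am\Om,\qquad \Ym\doteq\Um^\top(\Wm+\Bm)^{-1}\Um,\qquad \Mm(x)\doteq\Um^\top(\Bm+x\Id_N)^{-1}\Um .
\]
We list eigenvalues $\lambda_1(\cdot)\le\lambda_2(\cdot)\le\cdots$ in increasing order. If $\zero<\Ym_0<\Mm(0)$, then $x\mapsto\lambda_l(\Mm(x)-\Ym_0)$ is continuous and strictly decreasing on $[0,\infty)$, and it changes sign. We denote its zero by $\kappa_l(\Ym_0)$ and call $\kappa_1(\Ym_0)\le\dots\le\kappa_k(\Ym_0)$ the \emph{roots} of $\Ym_0$. They are the positive solutions of $\det(\Mm(x)-\Ym_0)=0$, each repeated according to the dimension of the kernel.

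The roots $\kappa_l\doteq\kappa_l(\Ym)$ depend on $\Um$ only through its range, and they lie between the extreme eigenvalues of $\Am$. For $k=1$ the root solves $\uv^\top(\Wm+\Bm)^{-1}\uv=\uv^\top(\Bm+\kappa_1\Id_N)^{-1}\uv$. In general, $\kappa_1$ and $\kappa_k$ are the best constants in $\Mm(\kappa_k)\le\Ym\le\Mm(\kappa_1)$. For $k=N$ the roots are the eigenvalues of $\Am$.

The classical model for an exact answer is the theorem that a compression of an inverse Wishart matrix is again inverse Wishart \cite[Theorem~3.2.11]{muirhead}. It relies on an invariance which a general summand $\Bm$ destroys. We show that an exact law, free of $\Um$, survives under a determinantal change of measure, and that it controls the Haar measure in every dimension.

This also gives the large deviations of $\Ym$. Those of a corner of $\Wm$ itself are governed by spherical integrals, whose asymptotics are known for rank one \cite{GM05}, finite rank \cite{GH} and sublinear rank \cite{HK}. For $k=1$, a tail event of $\Ym$ can be rewritten as a deviation of the extreme eigenvalue of a Haar sum, which is the subject of \cite{GM20}. We are not aware of earlier results on the large deviations of off-diagonal entries of the inverse, of its blocks, or of the trace statistics of \cite{CO} with $0<q<1$.

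\subsection{Proof Strategy: Reweighting and Positive Association}
Let $\Wm_k$ be the upper-left $k\times k$ corner of $\Wm$, and let $\alpha=(\alpha_1\le\dots\le\alpha_k)$ be its eigenvalues. For fixed $\Am$ and $k$ we introduce the probability measures
\begin{equation}\label{measures}
\dd\PP_{\Bm}\propto\det(\Wm+\Bm)^{-\frac k2}\,\dd\PP,\qquad
\nu_{\Bm}(\dd x)\propto\prod_{l\le k}\det(\Bm+x_l\Id_N)^{-\frac12}\;\PP(\alpha\in\dd x).
\end{equation}
In $\nu_\Bm$ the two matrices are decoupled: $\Am$ enters through its corner, and $\Bm$ through a one-body potential. For $k=1$, $\nu_\Bm$ is the law of $\sum_i\lambda_i(\Am)w_i$, with $w$ Dirichlet$(\frac12,\dots,\frac12)$, reweighted by an explicit function of one variable.

A Gaussian integral shows that, for $\Thm>\zero$,
\begin{equation}\label{transform}
\EE_{\Bm}\det(\Thm+\Ym)^{-\frac k2}=\int\prod_{l\le k}\det\bigl(\Thm+\Mm(x_l)\bigr)^{-\frac12}\,\nu_\Bm(\dd x).
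\end{equation}
The matrices $\Mm(x_l)$ need not commute, but they are ordered. We prove that for ordered matrices the product on the right is a \emph{positive} mixture of the functions $\det(\Thm+\Ym_0)^{-k/2}$, over matrices $\Ym_0$ whose roots are exactly $x_1,\dots,x_k$ (Proposition~\ref{P1}). This identifies the law of $\Ym$ under $\PP_\Bm$.

To return to the Haar measure, we eliminate the coordinates outside the test space one at a time. The spectra of the successive Schur complements form a positively associated Markov chain. If the coordinates are taken in the order of the eigenvalues of $\Bm$, a weight of the form in \eqref{measures} becomes a monotone function of this chain (see \eqref{telescope}). Reweighting therefore moves the roots in a known direction, and the opposite order of elimination gives the opposite inequality.

\subsection{Main Results}
We write $a_1\le\dots\le a_N$ and $b_1\le\dots\le b_N$ for the eigenvalues of $\Am$ and $\Bm$. The first two theorems hold for all positive definite $\Am,\Bm$ and all $\Um$ of rank $k$.

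\begin{theorem}[Exact Subordination Law]\label{th1}
Let $1\le k\le N$. Under the reweighted measure $\PP_\Bm$ the following hold.
\begin{enumerate}
\item[(a)] The vector $(\kappa_1,\dots,\kappa_k)$ has law $\nu_\Bm$, whatever $\Um$ is. The conditional law of $\Ym$ given its roots does not depend on $\Am$.
\item[(b)] Let $\Km=\Um\Um^\top$. Let $x\sim\nu_\Bm$, and let $[\uv_1,\dots,\uv_k]=\Um\Rm$ with $\Rm$ a $k\times k$ Haar orthogonal matrix independent of $x$. Then
\[
\tr\bigl(\Km(\Om^\top\Am\Om+\Bm)^{-1}\bigr)\overset{d}{=}\sum_{l\le k}\uv_l^\top(\Bm+x_l\Id_N)^{-1}\uv_l .
\]
\end{enumerate}
\end{theorem}
Since $\Km=\sum_l\uv_l\uv_l^\top$, part (b) turns \eqref{approx} into an identity in law under $\PP_\Bm$, in which each rank-one term of the test matrix has its own shift.

Next, let $\Bm^-$ be $\Bm$ with its $k$ largest eigenvalues replaced by $b_1$. Let $\Bm^+$ be $\Bm$ with its $k$ smallest eigenvalues replaced by $b_N$.

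\begin{theorem}[Comparison Law]\label{th2}
Let $1\le k<N$. Under the Haar measure, for every $l\le k$ and $y>0$,
\begin{equation}\label{sandwich}
\nu_{\Bm^+}(x_l\le y)\le\PP(\kappa_l\le y)\le\nu_{\Bm^-}(x_l\le y).
\end{equation}
If the range of $\Um$ is invariant under $\Bm$, the comparison holds jointly:
\[
\int h\,\dd\nu_{\Bm^-}\le\EE\,h(\kappa_1,\dots,\kappa_k)\le\int h\,\dd\nu_{\Bm^+}
\]
for every bounded, coordinatewise nondecreasing Borel function $h$. If moreover $\Bm$ acts on the orthogonal complement of that range as the scalar $b_1$ (or $b_N$), then the roots have law exactly $\nu_{\Bm^-}$ (or $\nu_{\Bm^+}$).
\end{theorem}

\begin{corollary}\label{cor}
Let $1\le l\le k<N$ and $y>0$.
\begin{enumerate}
\item[(a)] With $r\doteq\min(a_N/a_1,\,b_N/b_1)$,
\[
r^{-k^2/2}\,\nu_\Bm(x_l\le y)\le\PP(\kappa_l\le y)\le r^{k^2/2}\,\nu_\Bm(x_l\le y).
\]
The same bounds hold with ``$>y$'' in place of ``$\le y$''.
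\item[(b)] If both spectra lie in $[1/\Lambda,\Lambda]$, then $|\PP(\kappa_l\le y)-\nu_\Bm(x_l\le y)|\le C_\Lambda\sqrt{k^3/N}$.
\end{enumerate}
\end{corollary}
Part (a) gives every tail probability, however small, up to a factor that depends only on $k$ and $r$. Part (b) shows that for test spaces of dimension $o(N^{1/3})$ the law of each root is asymptotically independent of the test space, in Kolmogorov distance.

Our last result is asymptotic.

\begin{assumption}\label{as1}
The spectra of $\Am\equiv\Am_N$ and $\Bm\equiv\Bm_N$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distributions converge weakly to $\F_\Am$ and $\F_\Bm$. The support of $\F_\Am$ has endpoints $a_-<a_+$, and $a_1\to a_-$, $a_N\to a_+$.
\end{assumption}

Let $\F\doteq\F_\Am\boxplus\F_\Bm$. As in \cite{CO}, $(\chi,\eta)\doteq\int(y^{-1},y^{-2})\,\dd\F(y)$ and $z^\star\doteq-{\rm R}_\Am(-\chi)$, where ${\rm R}_\Am$ is the R-transform of $\F_\Am$. For $x>0$ we define
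\begin{align}
J(x)&\doteq\frac12\sup_t\int\log\bigl(1+t(a-x)\bigr)\,\dd\F_\Am(a),\label{J}\\
I(x)&\doteq J(x)+\underbrace{\frac12\int\log(b+x)\,\dd\F_\Bm(b)-\frac12\int\log y\,\dd\F(y)}_{\doteq\,\psi(x)} .\label{I}
\end{align}
The supremum is over the \emph{admissible} $t$, those for which $1+t(a-x)>0$ on $[a_-,a_+]$. Both $J$ and $I$ are infinite outside $(a_-,a_+)$.

\begin{theorem}[Large Deviation Law]\label{th3}
Let Assumption~\ref{as1} hold, let $1\le k\equiv k_N=o(N)$, and fix $L>0$. All expectations below are under the Haar measure.
\begin{enumerate}
\item[(a)] Let $\Um\equiv\Um_N$ have orthonormal columns. Let $f\equiv f_N$ be a real function of a symmetric $k\times k$ matrix that is $L$-Lipschitz for the spectral norm. Then
\[
\frac1{Nk}\log\EE\,e^{Nkf(\Ym)}=\sup_{\zero<\Ym_0<\Mm(0)}\Bigl\{f(\Ym_0)-\frac1k\sum_{l\le k}I\bigl(\kappa_l(\Ym_0)\bigr)\Bigr\}+o(1).
\]
\item[(b)] Let $\Km\equiv\Km_N\ge\zero$ be deterministic, of rank $k$ and with $\|\Km\|\le L$. Then, for each $\theta\in\RR$,
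\[
\frac1{Nk}\log\EE\,e^{\theta N\tr(\Km(\Wm+\Bm)^{-1})}
=\max\frac1k\sum_{l\le k}\sup_{x>0}\bigl\{\theta\,\uv_l^\top(\Bm+x\Id_N)^{-1}\uv_l-I(x)\bigr\}+o(1).
\]
The maximum is over all decompositions $\Km=\sum_{l\le k}\uv_l\uv_l^\top$, orthogonal or not.
\item[(c)] The function $I$ is nonnegative and vanishes exactly at $-z^\star$. For fixed $k$ and any sequence of test spaces, $(\kappa_1,\dots,\kappa_k)$ satisfies a large deviation principle on the ordered vectors, with speed $N$ and rate function $\sum_lI(x_l)$.
\end{enumerate}
\end{theorem}
The bilinear forms $\vv^\top(\Wm+\Bm)^{-1}\uv$ are covered by (a) with $k=2$. The intermediate range $0<q<1$ of \cite{CO} corresponds to $k\asymp N^q$.

\begin{remark}
The variance parameter $\tau={\rm R}_\Am'(-\chi)(1+\eta{\rm R}_\Am'(-\chi))$ of \cite{CO} gives the curvature of $I$. Near $x=-z^\star$ the optimal $t$ in \eqref{J} solves ${\rm R}_\Am(-t)=x$, and $J'(x)=-t/2$. Also $\int(b-z^\star)^{-2}\dd\F_\Bm=(1/\eta+{\rm R}_\Am'(-\chi))^{-1}$ by \cite[Appendix~B]{CO}. Hence
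\[
2I''(-z^\star)=\frac1{{\rm R}_\Am'(-\chi)}-\frac1{1/\eta+{\rm R}_\Am'(-\chi)}=\frac1\tau .
\]
\end{remark}

\subsection{Organization}
Section~\ref{proofs} derives the three theorems and the corollary. The mixture formula behind Theorem~\ref{th1} is proved in Section~\ref{ProofP1}, and Section~\ref{outlook} lists open questions. The appendix contains the estimates for a corner of $\Wm$ that are used in Theorem~\ref{th3}.

\subsection{Notations}
Inequalities between symmetric matrices refer to the Loewner order, $\|\cdot\|$ is the spectral norm, and $\oplus$ is the block-diagonal sum. We write $s\wedge t=\min(s,t)$. The letter $\Rm$ always denotes a Haar orthogonal matrix of the appropriate size, with columns $\rv_l$. The positive constants $c,C$ do not depend on $N$ or $k$ and may change from line to line.

\section{The Proofs of the Main Results}\label{proofs}

\subsection{The Determinant Identities}
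The first lemma is a duality of a familiar kind for negative moments of characteristic polynomials; compare \cite{desrosiers}, and \cite{MP} for $k=1$.

\begin{lemma}\label{duality}
For $k\le N$ and any positive definite $\Bm$,
\[
\EE\det(\Wm+\Bm)^{-\frac k2}=\EE\prod_{l\le k}\det(\Bm+\alpha_l\Id_N)^{-\frac12}.
\]
In particular, the two measures in \eqref{measures} have the same normalizing constant.
\end{lemma}
\begin{proof}
Write $\det(\Wm+\Bm)^{-k/2}=(2\pi)^{-Nk/2}\int e^{-\frac12\tr(\Zm^\top(\Wm+\Bm)\Zm)}\dd\Zm$, the integral being over $\RR^{N\times k}$. For fixed $\Zm=\Vm(\Zm^\top\Zm)^{1/2}$ with $\Vm^\top\Vm=\Id_k$,
\[
\tr(\Zm^\top\Wm\Zm)=\tr(\Vm^\top\Wm\Vm\,\Zm^\top\Zm)\overset d=\tr(\Wm_k\Zm^\top\Zm).
\]
After this substitution the quadratic form in $\Zm$ has eigenvalues $b_i+\alpha_l$. Integrating over $\Zm$ first gives the claim.
\end{proof}

\begin{lemma}\label{unique}
Let $g\ge0$ be continuous on $\RR^{k\times k}$, invariant under right multiplication by orthogonal matrices, and of at most Gaussian growth. Then $g$ is determined by the integrals $\int e^{-\frac12\tr(\Zm^\top\Thm\Zm)}g(\Zm)\,\dd\Zm$ for all sufficiently large symmetric $\Thm$. Consequently, a compactly supported finite measure $\mu$ on symmetric $k\times k$ matrices is determined by $\int\det(\Thm+\Sm)^{-k/2}\mu(\dd\Sm)$ for such $\Thm$.
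\end{lemma}
\begin{proof}
The function $g$ is a continuous function of $\Zm\Zm^\top$. The given integrals are the Laplace transform, on an open set, of the image of $g\,\dd\Zm$ under $\Zm\mapsto\Zm\Zm^\top$. They determine this image, and hence $g$.

For the second claim take $g(\Zm)=\int e^{-\frac12\tr(\Sm\Zm\Zm^\top)}\mu(\dd\Sm)$. This is the Laplace transform of $\mu$ on the positive semidefinite cone, so it determines $\mu$.
\end{proof}

\begin{proposition}\label{P1}
Let $\Sm_1\le\dots\le\Sm_k$ be real symmetric $k\times k$ matrices. There is a probability measure $\pi\equiv\pi_{\Sm_1,\dots,\Sm_k}$, weakly continuous in $(\Sm_1,\dots,\Sm_k)$ and carried by
\[
\mathcal V\doteq\{\Sm:\ \lambda_l(\Sm-\Sm_l)=0\text{ for all }l\le k\}\subset\{\Sm:\ \Sm_1\le\Sm\le\Sm_k\},
\]
such that for all $\Thm>-\Sm_1$ and all $\Zm\in\RR^{k\times k}$,
\begin{align}
\prod_{l\le k}\det(\Thm+\Sm_l)^{-\frac12}&=\int\det(\Thm+\Sm)^{-\frac k2}\,\pi(\dd\Sm),\label{mix1}\\
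\EE_\Rm\exp\Bigl(-\frac12\sum_{l\le k}\rv_l^\top\Zm^\top\Sm_l\Zm\rv_l\Bigr)&=\int e^{-\frac12\tr(\Zm^\top\Sm\Zm)}\,\pi(\dd\Sm).\label{mix2}
\end{align}
\end{proposition}
The proof is in Section~\ref{ProofP1}. When $\Sm_l=s_l\Id_k$, the measure $\pi$ is the law of $\Rm\diag(s_1,\dots,s_k)\Rm^\top$. The proposition thus extends the orbital measures to matrix-valued ``eigenvalues''.

\subsection{Proof of Theorem~\ref{th1}}
Let $\Thm>\zero$ and $\widetilde\Bm\doteq\Bm+\Um\Thm^{-1}\Um^\top$. The matrix determinant lemma gives
\begin{align*}
\det(\Wm+\widetilde\Bm)&=\det(\Wm+\Bm)\det(\Thm+\Ym)/\det\Thm,\\
\det(\widetilde\Bm+x\Id_N)&=\det(\Bm+x\Id_N)\det(\Thm+\Mm(x))/\det\Thm .
\end{align*}
Apply Lemma~\ref{duality} to $\widetilde\Bm$ and to $\Bm$, and divide. The powers of $\det\Thm$ cancel, and we obtain \eqref{transform}.

For $x_1\le\dots\le x_k$ let $\pi_x\doteq\pi_{\Mm(x_k),\dots,\Mm(x_1)}$. By \eqref{transform}, \eqref{mix1} and Lemma~\ref{unique}, the law of $\Ym$ under $\PP_\Bm$ is $\int\pi_x\,\nu_\Bm(\dd x)$. The measure $\pi_x$ is carried by matrices $\Ym_0$ with
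\[
\lambda_l(\Mm(x_l)-\Ym_0)=-\lambda_{k+1-l}(\Ym_0-\Mm(x_l))=0\quad\text{for all }l,
\]
that is, with roots $x$. Hence the roots have law $\nu_\Bm$, and the conditional law of $\Ym$ is $\pi_x$, which does not involve $\Am$. This proves (a).

Taking for $\Zm$ the multiples of $\Id_k$ in \eqref{mix2} shows that under $\pi_x$ the trace is distributed as $\sum_l\rv_l^\top\Mm(x_l)\rv_l$. Since $\tr\Ym=\tr(\Km(\Wm+\Bm)^{-1})$, part (b) follows.\qed

\subsection{The Reduction to a Coordinate Subspace}
From now on $k<N$. Split $\Wm$ into blocks of sizes $k$ and $N-k$. For $\Dm=\diag(d_{k+1},\dots,d_N)>\zero$ define
\[
\Sig_\Dm\doteq\Wm_{11}-\Wm_{12}(\Wm_{22}+\Dm)^{-1}\Wm_{21}.
\]
This matrix is nondecreasing in $\Dm$, and its law is unchanged when the entries of $\Dm$ are permuted.

Suppose that $\Bm=\Bm_{11}\oplus\Dm$ and that $\Um$ consists of the first $k$ coordinate vectors. Then $\Ym^{-1}=\Sig_\Dm+\Bm_{11}$ and $\Mm(x)^{-1}=x\Id_k+\Bm_{11}$, so \emph{the roots are the eigenvalues of $\Sig_\Dm$}.

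In the special case $\Bm'=t\Id_k\oplus\Dm$ with $t>0$, the law of $\Sig_\Dm$ under $\PP_{\Bm'}$ is invariant under orthogonal conjugation. So is the reweighted law of $\Wm_k$. Theorem~\ref{th1} and Lemma~\ref{duality} therefore give, for every Borel set $\mathcal S$ of matrices,
\begin{equation}\label{matrixlaw}
\EE\bigl[\det(\Wm+\Bm')^{-\frac k2};\,\Sig_\Dm\in\mathcal S\bigr]=\EE\Bigl[\prod_{l\le k}\det(\Bm'+\alpha_l\Id_N)^{-\frac12};\,\Wm_k\in\mathcal S\Bigr].
\end{equation}

The next lemma reduces a general test space to this situation, one target matrix $\Ym_0$ at a time. A deterministic change of orthonormal basis does not alter the law of $\Wm$.

\begin{lemma}\label{reduction}
Let $\Um^\top\Um=\Id_k$, let $\zero<\Ym_0<\Mm(0)$ be deterministic, and put $\Xm\doteq\diag(\kappa_1(\Ym_0),\dots,\kappa_k(\Ym_0))$. In a suitable orthonormal basis,
\[
\Bm_0\doteq\Bm-\Um\Ym_0^{-1}\Um^\top=(-\Xm)\oplus\Dm,\qquad b_{n-k}\le d_n\le b_n\quad(k<n\le N).
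\]
With $\Sig_\Dm$ computed in this basis, $\Ym_0-\Ym$ and $\Sig_\Dm-\Xm$ have the same inertia. If the spectra of $\Am,\Bm,\Xm$ lie in $[1/\Lambda,\Lambda]$, then also
\begin{equation}\label{bilip}
C_\Lambda^{-1}\|\Sig_\Dm-\Xm\|\le\|\Ym-\Ym_0\|\le C_\Lambda\|\Sig_\Dm-\Xm\| .
\end{equation}
\end{lemma}
\begin{proof}
For $x>0$, the two Schur complements of
\[
\begin{pmatrix}\Bm+x\Id_N&\Um\\ \Um^\top&\Ym_0\end{pmatrix}
\]
are $\Bm_0+x\Id_N$ and $\Ym_0-\Mm(x)$. Their kernels have the same dimension, so the numbers $-\kappa_l(\Ym_0)$ are $k$ eigenvalues of $\Bm_0$. Weyl's inequalities give $b_{n-k}\le\lambda_n(\Bm_0)\le b_n$ for $n>k$. These positive numbers are the remaining eigenvalues.

Fix $T>\max(\|\Ym^{-1}-\Ym_0^{-1}\|,\|\Sig_\Dm-\Xm\|)$. Block elimination of the orthogonal complement of the range of $\Um$ shows that $\Wm+\Bm_0$ is congruent to $(\Ym^{-1}-\Ym_0^{-1})\oplus T\Id_{N-k}$. Block elimination in the new basis shows that it is congruent to $(\Sig_\Dm-\Xm)\oplus T\Id_{N-k}$. By simultaneous diagonalization, $\Ym^{-1}-\Ym_0^{-1}$ has the inertia of $\Ym_0-\Ym$. This proves the claim on inertia.

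Under the spectral bounds, the matrices $\Ym$, $\Ym_0$ and the two eliminated blocks have norms and inverse norms bounded in terms of $\Lambda$. So $T$ can be chosen to depend on $\Lambda$ only, and both congruences and their inverses are bounded. By Ostrowski's theorem \cite[Theorem~4.5.9]{HJ}, such a congruence multiplies each ordered eigenvalue by a factor in $[C_\Lambda^{-1},C_\Lambda]$. Applying this to the $k$ lowest eigenvalues compares $\|\Ym^{-1}-\Ym_0^{-1}\|$ with $\|\Sig_\Dm-\Xm\|$, which gives \eqref{bilip}.
\end{proof}

\subsection{The Association Argument}
A random vector is \emph{associated} if any two bounded nondecreasing functions of it have nonnegative covariance. We use three known facts.
\begin{enumerate}
\item[(i)] Let $x_1<\dots<x_n$. The eigenvalues of the $(n-1)\times(n-1)$ corner of $\Rm^\top\diag(x)\Rm$ have the Dixon--Anderson density, proportional to $\prod_{i<j}(y_j-y_i)\prod_{i,j}|y_i-x_j|^{-1/2}$ on the box $\prod_{i<n}(x_i,x_{i+1})$ \cite{FR}.
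\item[(ii)] A smooth positive density $p$ on a box is associated if $\partial_i\partial_j\log p\ge0$ for all $i\ne j$. This is the FKG inequality \cite{FKG,KR}.
\item[(iii)] Association is preserved under weak limits \cite{EPW}.
\end{enumerate}
For the density in (i), $\partial_i\partial_j\log p=(y_i-y_j)^{-2}$. Hence the eigenvalues of the corner are associated. By (iii) this remains true when some of the $x_i$ coincide.

\begin{lemma}\label{fkg}
Let $d_-$ and $d_+$ be the smallest and largest entries of $\Dm$. For every bounded nondecreasing Borel function $h$,
\[
\int h\,\dd\nu_{d_-\Id_k\oplus\Dm}\le\EE\,h\bigl(\lambda_1(\Sig_\Dm),\dots,\lambda_k(\Sig_\Dm)\bigr)\le\int h\,\dd\nu_{d_+\Id_k\oplus\Dm}.
\]
\end{lemma}
\begin{proof}
Set $\Wm^{(N)}\doteq\Wm$. For $n=N,\dots,k+1$ define the $(n-1)\times(n-1)$ matrix $\Wm^{(n-1)}$ by
\begin{equation}\label{step}
(\Wm^{(n-1)}+d_n\Id_{n-1})^{-1}=\text{the upper-left corner of }(\Wm^{(n)}+d_n\Id_n)^{-1}.
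\end{equation}
This is Gaussian elimination of coordinate $n$ with pivot $W^{(n)}_{nn}+d_n$. Hence $\Wm^{(k)}=\Sig_\Dm$, and the product of the pivots is $\det(\Wm_{22}+\Dm)$. Let $\mu^{(n)}$ be the ordered spectrum of $\Wm^{(n)}$. By interlacing, it lies in $[a_1,a_N]^n$.

\emph{The trajectory $(\mu^{(N)},\dots,\mu^{(k)})$ is associated.}
Conjugating $\Wm$ by an orthogonal matrix that acts on the first $n$ coordinates preserves its law, fixes $\mu^{(N)},\dots,\mu^{(n)}$, and conjugates $\Wm^{(n)}$. Given these spectra, $\Wm^{(n)}$ is therefore distributed as $\Rm^\top\diag(\mu^{(n)})\Rm$, and the spectra form a Markov chain.

Each transition law is associated, because \eqref{step} expresses $\mu^{(n-1)}$ through the eigenvalues of a corner by the decreasing map $y\mapsto1/y-d_n$. Each transition is also monotone. Indeed, for fixed $\Rm$ the map $\Wm^{(n)}\mapsto\Wm^{(n-1)}$ preserves the Loewner order, so $\mu^{(n-1)}$ is nondecreasing in $\mu^{(n)}$.

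We conclude by the usual argument for monotone chains \cite{lindqvist}. Let $f,g$ be bounded nondecreasing functions of the trajectory, and let $\bar f,\bar g$ be their conditional means given all states but the last. Then $\EE[fg]\ge\EE[\bar f\bar g]$ by association of the last transition. By monotonicity, $\bar f$ and $\bar g$ are nondecreasing functions of the shorter trajectory. Iterating gives $\EE[fg]\ge\EE f\,\EE g$.

\emph{The weight is monotone.}
Put $p_n(t)\doteq\prod_i(\mu_i^{(n)}+t)$. The pivot at coordinate $n$ equals $p_n(d_n)/p_{n-1}(d_n)$. For $\Bm'\doteq d_{k+1}\Id_k\oplus\Dm$ we thus have
\begin{equation}\label{telescope}
\det(\Wm+\Bm')=p_k(d_{k+1})\prod_{n=k+1}^N\frac{p_n(d_n)}{p_{n-1}(d_n)}
=p_N(d_N)\prod_{n=k+1}^{N-1}\prod_{i\le n}\frac{\mu_i^{(n)}+d_n}{\mu_i^{(n)}+d_{n+1}},
\end{equation}
where $p_N(d_N)$ is deterministic.

Arrange the entries of $\Dm$ so that $d_{k+1}\le\dots\le d_N$. Then \eqref{telescope} is a nondecreasing function of the trajectory, and the weight $\det(\Wm+\Bm')^{-k/2}$ is nonincreasing. Association gives $\EE_{\Bm'}h(\mu^{(k)})\le\EE\,h(\mu^{(k)})$. By Theorem~\ref{th1} the left side is $\int h\,\dd\nu_{\Bm'}$, and here $d_{k+1}=d_-$. This is the first inequality. The arrangement $d_{k+1}\ge\dots\ge d_N$ makes the weight nondecreasing and gives the second.
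\end{proof}

\subsection{Proof of Theorem~\ref{th2}}
We may take the columns of $\Um$ orthonormal. Let $\Dm^-\doteq\diag(b_1,\dots,b_{N-k})$ and $\Dm^+\doteq\diag(b_{k+1},\dots,b_N)$. Then $\Bm^-$ has the spectrum of $b_1\Id_k\oplus\Dm^-$, and $\Bm^+$ that of $b_N\Id_k\oplus\Dm^+$. If $\Dm^-\le\Dm\le\Dm^+$, then $\Sig_{\Dm^-}\le\Sig_\Dm\le\Sig_{\Dm^+}$, so Lemma~\ref{fkg} yields
\begin{equation}\label{joint}
\int h\,\dd\nu_{\Bm^-}\le\EE\,h\bigl(\lambda_1(\Sig_\Dm),\dots,\lambda_k(\Sig_\Dm)\bigr)\le\int h\,\dd\nu_{\Bm^+}.
\end{equation}

If the range of $\Um$ is invariant, the roots are the eigenvalues of $\Sig_\Dm$, where $\Dm$ is the restriction of $\Bm$ to the orthogonal complement. With its entries in increasing order, $\Dm^-\le\Dm\le\Dm^+$. This proves the joint statement. When $\Dm$ is scalar the two bounds of Lemma~\ref{fkg} coincide, which gives the cases of equality.

For general $\Um$, apply Lemma~\ref{reduction} to $\Ym_0=\Mm(y)$, for which $\Xm=y\Id_k$. Then
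\[
\kappa_l\le y\iff\lambda_l(\Mm(y)-\Ym)\le0\iff\lambda_l(\Sig_\Dm)\le y .
\]
Here $\Dm$ depends on $y$, but it is deterministic and lies between $\Dm^-$ and $\Dm^+$. Taking for $h$ the indicator of $\{x_l>y\}$ in \eqref{joint} proves \eqref{sandwich}.\qed

\subsection{Proof of Corollary~\ref{cor}}
Up to normalization, $\dd\nu_{\Bm^\pm}/\dd\nu_\Bm$ is a product of $k^2$ factors $((b+x_j)/(b'+x_j))^{1/2}$ with $b,b'\in[b_1,b_N]$, namely $k$ factors for each $j$. On $[a_1,a_N]$, the maximum of each factor is at most $\sqrt r$ times its minimum. The normalized densities therefore lie in $[r^{-k^2/2},r^{k^2/2}]$, and (a) follows from \eqref{sandwich}.

For (b) we may take $\Om$ Haar on $SO(N)$, which does not change the law of $\Wm$. In the Frobenius metric this group has Ricci curvature $(N-2)/4$. We use the Bakry--\'Emery criterion with the Herbst bound \cite[Sections~2.3 and~4.4]{AGZ}: if ${\rm Ric}+{\rm Hess}\,V\ge\varrho>0$, then under the probability measure proportional to $e^{-V}$ every $L$-Lipschitz function $\Phi$ satisfies
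\begin{equation}\label{herbst}
\log\EE\,e^{\Phi-\EE\Phi}\le L^2/(2\varrho).
\end{equation}

Along a unit-speed geodesic, $\dot\Wm$ has Frobenius norm at most $2\Lambda$ and $\ddot\Wm$ has nuclear norm at most $4\Lambda$. The Hessian of $V=\frac k2\log\det(\Wm+\Bm)$ is therefore bounded by $C_\Lambda k$. We may assume that $k^3/N$ is smaller than a constant depending on $\Lambda$, since otherwise (b) is trivial. Then \eqref{herbst} holds for $\PP_\Bm$ with $\varrho=N/8$.

By Theorem~\ref{th1} with an invariant test space, $\nu_\Bm$ is the law of the spectrum of a matrix $\Sig_\Dm$ under $\PP_\Bm$. By the Hoffman--Wielandt inequality, this spectrum is a $C_\Lambda$-Lipschitz function of $\Om$ with values in Euclidean $\RR^k$. Each partial derivative of $\Phi\doteq\log(\dd\nu_{\Bm^\pm}/\dd\nu_\Bm)$ is bounded by $C_\Lambda k$, so $\Phi$ is $C_\Lambda k^{3/2}$-Lipschitz in $\Om$. Since $\EE_\Bm e^\Phi=1$, inequality \eqref{herbst} gives
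\[
{\rm KL}(\nu_\Bm\,\|\,\nu_{\Bm^\pm})=-\EE_\Bm\Phi\le C_\Lambda k^3/N .
\]
Pinsker's inequality and \eqref{sandwich} complete the proof.\qed

\subsection{Proof of Theorem~\ref{th3}}
Moving the eigenvalues of $\Am$ by $o(1)$ changes the inverse by $o(1)$ in norm and affects none of the claims. So we assume that they lie in $[a_-,a_+]$.

\subsubsection*{Local Estimates}
Consider a random symmetric $k\times k$ matrix $\Zm$ with values in a set $\mathcal D$, and suppose that each $\Zm_0\in\mathcal D$ carries labels $x_1,\dots,x_k\in[a_-,a_+]$. We say that $\Zm$ has \emph{local cost} $H$ if the following two statements hold.
\begin{enumerate}
\item[(U)] For all $m,\epsilon>0$ there is $\delta>0$ such that, for large $N$ and all $\Zm_0\in\mathcal D$,
\[
\PP(\|\Zm-\Zm_0\|<\delta)\le\exp\Bigl(-N\sum_l\bigl(H(x_l)\wedge m\bigr)+\epsilon Nk\Bigr).
\]
\item[(L)] For all $\delta,\epsilon>0$ and compact $\mathcal K\subset(a_-,a_+)$, for large $N$ and all $\Zm_0\in\mathcal D$ with labels in $\mathcal K$,
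\[
\PP(\|\Zm-\Zm_0\|<\delta)\ge\exp\Bigl(-N\sum_lH(x_l)-\epsilon Nk\Bigr).
\]
\end{enumerate}
The next lemma is a local form of the known asymptotics of spherical integrals \cite{GM05,GH,HK}. Appendix~\ref{AppCorner} gives a direct proof.

\begin{lemma}\label{corner}
The function $J$ is finite and convex on $(a_-,a_+)$, tends to infinity at both ends, and is minimal at the mean $\bar a$ of $\F_\Am$. The corner $\Wm_k$ has local cost $J$, where $\mathcal D=\{\Xm:a_-\Id_k\le\Xm\le a_+\Id_k\}$ and the labels are the eigenvalues.
\end{lemma}

\begin{lemma}\label{local}
If $\Um^\top\Um=\Id_k$, then $\Ym$ has local cost $I$, where $\mathcal D=\{\Ym_0:\Mm(a_+)\le\Ym_0\le\Mm(a_-)\}$ and the labels are the roots.
\end{lemma}
\begin{proof}
Let $\ell\doteq\int\log y\,\dd\F(y)$. By asymptotic freeness \cite{CS}, $\frac1N\EE\log\det(\Wm+\Bm)\to\ell$. The log-determinant is $C\sqrt N$-Lipschitz in $\Om$, so \eqref{herbst} with $V=0$ shows that it has Gaussian tails of bounded width.

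Let $\Bm'$ be deterministic, with spectrum in $[b_1,b_N]$ and ${\rm rank}(\Bm'-\Bm)\le2k$. By interlacing, replacing $\Bm$ by $\Bm'$ changes $\log\det(\Wm+\Bm)$ and $\log\det(\Bm+x\Id_N)$ by $O(k)=o(N)$. Put $w\doteq e^{Nk\ell/2}\det(\Wm+\Bm')^{-k/2}$. For each $\epsilon>0$ and large $N$ we obtain, uniformly in $\Bm'$,
\begin{gather}
|\log w|\le CNk,\qquad\PP(|\log w|>\epsilon Nk)\le2e^{-c\epsilon^2N^2},\label{w1}\\
e^{Nk\ell/2}\prod_l\det(\Bm'+\alpha_l\Id_N)^{-\frac12}=\exp\Bigl(-N\sum_l\psi(\alpha_l)+o(Nk)\Bigr).\label{w2}
\end{gather}

Given $\Ym_0\in\mathcal D$ with roots $x_l$, take $\Xm$, $\Dm$ and the basis from Lemma~\ref{reduction}. In this basis let $\Bm'\doteq b_1\Id_k\oplus\Dm$. Both $\Bm$ and $\Bm'$ differ from $\Bm_0$ by a matrix of rank $k$, so \eqref{w1} and \eqref{w2} apply. Use \eqref{matrixlaw} with $\mathcal S$ the ball of radius $\delta$ around $\Xm$. On this ball $|\alpha_l-x_l|<\delta$, and $\psi$ is Lipschitz. Since $Nk=o(N^2)$, we get for large $N$
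\[
\PP(\|\Sig_\Dm-\Xm\|<\delta)=e^{-N\sum_l\psi(x_l)+O((\epsilon+\delta)Nk)}\,\PP(\|\Wm_k-\Xm\|<\delta)+O(e^{-c\epsilon^2N^2}).
\]
The last term is negligible against the right sides of (U) and (L), which are $e^{-O(Nk)}$. In proving (L) we may decrease $\delta$, and in (U) we may choose it small. The claim now follows from $I=J+\psi$, from \eqref{bilip}, and from Lemma~\ref{corner} applied with $m+\max_{[a_-,a_+]}|\psi|$ in place of $m$.
\end{proof}

\subsubsection*{Proof of Part (a)}
On $[a_-,a_+]$ we have $-C\Id_k\le\Mm'(x)\le-c\Id_k$. Each root is therefore a $C$-Lipschitz function on $\mathcal D$. The supremum in (a) may be restricted to $\mathcal D$, because the cost is infinite elsewhere.

Fix $s\in(0,1)$. For $\Ym_0\in\mathcal D$ put $\Ym_s\doteq(1-s)\Ym_0+s\Mm(\bar a)$, so that
\[
\Mm(x)-\Ym_s=(1-s)(\Mm(x)-\Ym_0)+s(\Mm(x)-\Mm(\bar a)).
\]
Evaluating the $l$th eigenvalue at $x=\kappa_l(\Ym_0)$ and at $x=\bar a$ shows that $\kappa_l(\Ym_s)$ lies between these two points. Evaluating at $x=a_\pm$ shows that all roots of $\Ym_s$ lie in $\mathcal K_s\doteq[a_-+cs,a_+-cs]$. Now $J$ does not increase when its argument moves towards $\bar a$, and $\psi$ is Lipschitz. Thus, for any $m\ge\max_{\mathcal K_s}I$,
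\begin{equation}\label{shrink}
I(\kappa_l(\Ym_s))\le\bigl(I(\kappa_l(\Ym_0))\wedge m\bigr)+Cs,\qquad\|\Ym_s-\Ym_0\|\le Cs .
\end{equation}

For the lower bound, choose $\Ym_0$ within $\epsilon$ of the supremum. Restrict the expectation to the ball of radius $\delta$ around $\Ym_s$, and apply (L) and \eqref{shrink}.

For the upper bound, take $\delta$ small enough for (U), and cover $\mathcal D$ by $(C/\delta)^{k^2}=e^{o(Nk)}$ balls of radius $\delta$ with centers in $\mathcal D$. By (U) and \eqref{shrink}, the ball around $\Ym_0$ contributes at most
\[
\exp\Bigl(Nk\Bigl[f(\Ym_s)-\frac1k\sum_lI(\kappa_l(\Ym_s))+C(\epsilon+\delta+s)\Bigr]\Bigr).
\]
In both directions the error is $C(\epsilon+\delta+s)+o(1)$, and the three parameters can be taken arbitrarily small.

\subsubsection*{Proof of Part (b)}
The preceding argument, with Lemma~\ref{corner} and $\Xm_s=(1-s)\Xm+s\bar a\Id_k$, also gives
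\begin{equation}\label{laplacecorner}
\frac1{Nk}\log\EE\,e^{Nkf(\Wm_k)}=\sup_{\Xm}\Bigl\{f(\Xm)-\frac1k\sum_lJ(\lambda_l(\Xm))\Bigr\}+o(1)
\end{equation}
for uniformly Lipschitz $f$. Write $\Km=\Um\Um^\top$, where now $\|\Um\|^2\le L$. With $[\uv_1,\dots,\uv_k]=\Um\Rm$, define
\[
\Phi(\Xm,\Rm)\doteq\frac1k\sum_l\Bigl[\theta\,\uv_l^\top(\Bm+\lambda_l(\Xm)\Id_N)^{-1}\uv_l-\psi(\lambda_l(\Xm))\Bigr].
\]
The exponent in (b) is $O(Nk)$. By \eqref{w1} with $\Bm'=\Bm$, inserting the weight $w$ changes the expectation by a factor $e^{o(Nk)}$. Theorem~\ref{th1}(b), Lemma~\ref{duality} and \eqref{w2} then give
\[
\EE\,e^{\theta N\tr(\Km(\Wm+\Bm)^{-1})}=e^{o(Nk)}\,\EE\,e^{Nk\Phi(\Wm_k,\Rm)}.
\]

The function $\Phi$ is $C$-Lipschitz in both arguments for the spectral norm. A ball of radius $\delta$ in $O(k)$ has Haar measure at least $(c\delta)^{k^2}=e^{-o(Nk)}$, because $(c\delta)^{-k^2}$ translates of it cover the group. The average over $\Rm$ can thus be replaced by a maximum.

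Now apply \eqref{laplacecorner} to $f=\max_\Rm\Phi(\cdot,\Rm)$. The ordering of the eigenvalues is no constraint, since the columns of $\Rm$ can be permuted. Finally, the matrices $\Um\Rm$ run through all decompositions of $\Km$ into $k$ terms. This proves (b).

\subsubsection*{Proof of Part (c)}
Fix $k$ and take the columns of $\Um$ orthonormal. Every ordered vector in $[a_-,a_+]^k$ is the vector of roots of some $\Ym_0\in\mathcal D$, because the set $\mathcal V$ in Proposition~\ref{P1} is nonempty. Apply (a) to Lipschitz functions of the roots, extended from $\mathcal D$ to Lipschitz functions of all symmetric matrices. This gives the Laplace principle with rate function $\sum_lI(x_l)$, and $f=0$ shows that $\min I=0$. The Laplace principle for bounded Lipschitz functions implies the large deviation principle \cite[Section~1.2]{DE}.

To locate the zero of $I$, let $k=1$. Then $\EE\Ym-\Mm(-z^\star)\to0$ by \cite[Theorem~1]{CO}, and $\Ym$ is $C$-Lipschitz in $\Om$. For $x\ne-z^\star$ and small $\delta$, inequality \eqref{herbst} gives $\PP(|\Ym-\Mm(x)|<\delta)\le e^{-cN}$ for large $N$. Comparison with (L) shows that $I(x)>0$. Since the minimum of $I$ is attained, $I(-z^\star)=0$.\qed

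\section{Proof of Proposition~\ref{P1}}\label{ProofP1}

\subsection{Initial Simplifications}
It suffices to construct a finite positive measure $\pi$ on $\mathcal V$ that satisfies \eqref{mix1}. Indeed, taking $\Thm=t\Id_k$ with $t\to\infty$ shows that $\pi$ has mass one. Integrating the two sides of \eqref{mix2} against $e^{-\frac12\tr(\Zm^\top\Thm\Zm)}\dd\Zm$ gives the two sides of \eqref{mix1}, up to a common constant. So \eqref{mix2} follows from Lemma~\ref{unique}. The same lemma shows that $\pi$ is unique.

Suppose that a sequence of ordered tuples converges. The corresponding measures live on a common compact set. Every weak limit point satisfies \eqref{mix1} for the limiting tuple and is carried by its set $\mathcal V$. With uniqueness, this proves weak continuity. Applied to the tuples $(\Sm_l+l\epsilon\Id_k)_{l\le k}$, it also shows that we may assume $\Sm_1<\dots<\Sm_k$.

\subsection{Proof by Induction}
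For $k=1$ take the point mass at $\Sm_1$. Let $k\ge2$, and assume the proposition in dimension $k-1$. We use a fractional linear change of variables that sends $\Sm_k$ to infinity. Put
\[
\Tm_l\doteq(\Sm_k-\Sm_l)^{-1}\quad(l<k),\qquad\Xim\doteq-(\Thm+\Sm_k)^{-1}.
\]
Then $\zero<\Tm_1<\dots<\Tm_{k-1}$. Moreover $\Tm_l+\Xim>\zero$, because $\Thm+\Sm_k>\Sm_k-\Sm_l$. We also have
\[
\det(\Thm+\Sm_l)=\det(\Thm+\Sm_k)\det(\Tm_l+\Xim)/\det\Tm_l .
\]
Below, $\propto$ denotes equality up to a positive factor that does not depend on $\Thm$. The last identity gives
\begin{equation}\label{ind1}
\prod_{l\le k}\det(\Thm+\Sm_l)^{-\frac12}\propto\det(\Thm+\Sm_k)^{-\frac k2}\prod_{l<k}\det(\Tm_l+\Xim)^{-\frac12}.
\end{equation}

The last product is a Gaussian integral over $k-1$ vectors of $\RR^k$, and these vectors span a hyperplane. Let $\Qm$ be uniformly distributed on the $k\times(k-1)$ matrices with orthonormal columns. The linear Blaschke--Petkantschin formula \cite[Theorem~7.2.1]{SW} states that, for measurable $g\ge0$ and a constant $\gamma_k>0$,
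\[
\int_{\RR^{k\times(k-1)}}g(\Xm)\,\dd\Xm=\gamma_k\,\EE_\Qm\int_{\RR^{(k-1)\times(k-1)}}g(\Qm\Zm)\,|\det\Zm|\,\dd\Zm .
\]
Writing $\zv_l$ for the columns of $\Zm$, we obtain
\[
\prod_{l<k}\det(\Tm_l+\Xim)^{-\frac12}\propto\EE_\Qm\int\exp\Bigl(-\frac12\sum_{l<k}\zv_l^\top\Qm^\top\Tm_l\Qm\zv_l\Bigr)\,e^{-\frac12\tr(\Zm^\top\Qm^\top\Xim\Qm\Zm)}\,|\det\Zm|\,\dd\Zm .
\]

Everything after the first exponential is invariant under $\Zm\mapsto\Zm\Rm$. We may therefore average that exponential over $\Rm$. The matrices $\Qm^\top\Tm_l\Qm$ are ordered, so \eqref{mix2} applies to them in dimension $k-1$. Denote their measure by $\pi_\Qm$; it is continuous, hence measurable, in $\Qm$. On its support, $\Tm\ge\Qm^\top\Tm_1\Qm$, so both $\Tm$ and $\Tm+\Qm^\top\Xim\Qm$ are positive definite. Thus
\begin{align}
\prod_{l<k}\det(\Tm_l+\Xim)^{-\frac12}
&\propto\EE_\Qm\int\pi_\Qm(\dd\Tm)\int e^{-\frac12\tr(\Zm^\top(\Tm+\Qm^\top\Xim\Qm)\Zm)}\,|\det\Zm|\,\dd\Zm\nonumber\\
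&\propto\EE_\Qm\int\det(\Tm+\Qm^\top\Xim\Qm)^{-\frac k2}\,\pi_\Qm(\dd\Tm).\label{ind2}
\end{align}
In the last step we rescaled $\Zm$. The Jacobian contributes the power $-(k-1)/2$, and $|\det\Zm|$ contributes the remaining $-1/2$.

Now set $\Sm\doteq\Sm_k-\Qm\Tm^{-1}\Qm^\top$. The matrix determinant lemma gives
\[
\det(\Thm+\Sm)=\det(\Thm+\Sm_k)\det(\Tm+\Qm^\top\Xim\Qm)/\det\Tm .
\]
Combining this with \eqref{ind1} and \eqref{ind2} yields
\[
\prod_{l\le k}\det(\Thm+\Sm_l)^{-\frac12}\propto\EE_\Qm\int\det(\Thm+\Sm)^{-\frac k2}\,(\det\Tm)^{-\frac k2}\,\pi_\Qm(\dd\Tm).
\]
Hence \eqref{mix1} holds, with $\pi$ a constant multiple of the image of the finite measure $(\det\Tm)^{-k/2}\pi_\Qm(\dd\Tm)\,\dd\Qm$ under $(\Qm,\Tm)\mapsto\Sm$.

It remains to check that $\Sm\in\mathcal V$. The matrix $\Sm-\Sm_k$ is negative semidefinite and singular, so $\lambda_k(\Sm-\Sm_k)=0$. For $l<k$, the two Schur complements of
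\[
\begin{pmatrix}\Tm_l^{-1}&\Qm\\ \Qm^\top&\Tm\end{pmatrix}
\]
are $\Tm_l^{-1}-\Qm\Tm^{-1}\Qm^\top=\Sm-\Sm_l$ and $\Tm-\Qm^\top\Tm_l\Qm$. Both diagonal blocks are positive definite, so the two complements have the same number of negative eigenvalues and the same number of zero eigenvalues. The induction hypothesis gives $\lambda_l(\Tm-\Qm^\top\Tm_l\Qm)=0$, and therefore $\lambda_l(\Sm-\Sm_l)=0$.\qed

\section{Outlook}\label{outlook}
For a test space that is not invariant under $\Bm$, Theorem~\ref{th2} compares the roots one at a time, because the basis in Lemma~\ref{reduction} changes with the threshold. We do not know whether the joint comparison holds there.

Theorems~\ref{th1} and~\ref{th2} remain valid when $k$ is proportional to $N$, but Theorem~\ref{th3} does not cover that case. The weight $\det(\Wm+\Bm)^{-k/2}$ then acts at speed $N^2$, and the problem is tied to full-rank spherical integrals \cite{BGH}. The case $k=N$, $\Km=\Id_N$ of Theorem~\ref{th1} may be of use there. It states that under the reweighted measure $\tr(\Om^\top\Am\Om+\Bm)^{-1}$ has the law of $\sum_{i,j}R_{ij}^2/(b_i+a_j)$, with $\Rm$ Haar.

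Finally, our proofs need $\Wm+\Bm$ to be positive definite for every $\Om$. It would be interesting to find a substitute for Theorem~\ref{th1} at spectral parameters where this fails.

\appendix
\section{Proof of Lemma~\ref{corner}}\label{AppCorner}

\subsection{A Dual Formula for $J$}
All integrals in this subsection are with respect to $\F_\Am(\dd a)$. For $x\in(a_-,a_+)$ we claim that
\begin{equation}\label{dual}
J(x)=\inf\Bigl\{-\frac12\int\log s:\ s>0\text{ continuous on }[a_-,a_+],\ \int s=1,\ \int as=x\Bigr\}.
\end{equation}
For such an $s$ and an admissible $t$, Jensen's inequality gives $\int\log[s\,(1+t(a-x))]\le0$. So $J(x)$ is at most the infimum.

For the converse, put $\Psi(t)\doteq\int\log(1+t(a-x))$ and $s_t\doteq(1+t(a-x))^{-1}$. The function $\Psi$ is concave on the admissible interval, and
\[
\int(a-x)s_t=\Psi'(t),\qquad\int s_t=1-t\Psi'(t).
\]
If $\Psi'(t)=0$ for some admissible $t$, then $s_t$ is feasible and $-\int\log s_t=\Psi(t)\le2J(x)$.

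Otherwise $\Psi'$ has constant sign. By symmetry we may assume $\Psi'>0$. Take $t>0$ close to the right endpoint $t_+\doteq1/(x-a_-)$. Since $a_-$ lies in the support of $\F_\Am$, there is a continuous $h\ge0$, supported near $a_-$, with $\int(x-a)h=1$ and $\int h$ close to $t_+$. Then $\tilde s\doteq s_t+\Psi'(t)h$ satisfies
\[
\int(a-x)\tilde s=0,\qquad\int\tilde s=1+\Psi'(t)\Bigl(\int h-t\Bigr).
\]
The last quantity is arbitrarily close to $1$, because $0<\Psi'(t)\le\Psi'(0)$. The function $s=\tilde s/\int\tilde s$ is feasible, and $-\int\log s\le\Psi(t)+\log\int\tilde s$. This proves \eqref{dual}.

By \eqref{dual}, $J$ is finite and convex on $(a_-,a_+)$, hence continuous there. The choices $t=0$ and $s=1$ give $J\ge0$ and $J(\bar a)=0$. By \eqref{J}, $J$ is lower semicontinuous. Letting $|t|\to\infty$ shows that $J(a_\pm)=\infty$, since $\F_\Am$ is not a point mass. Hence $J$ tends to infinity at both ends.

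\subsection{The Two Estimates}
We may take $\Am$ diagonal. By orthogonal invariance of $\Wm_k$, we may also take the center of the ball to be $\Xm=\diag(x_1,\dots,x_k)$. Let $\Gm=[\gv_1,\dots,\gv_k]\in\RR^{N\times k}$ have independent standard Gaussian entries. We realize the corner as
\[
\Wm_k=(\Gm^\top\Gm)^{-\frac12}\Gm^\top\Am\Gm(\Gm^\top\Gm)^{-\frac12},
\]
which is independent of $\Gm^\top\Gm$.

\emph{Proof of (U).} The function $J\wedge m$ is continuous on $[a_-,a_+]$. By compactness, we can assign to each $x$ in this interval a number $t(x)$ from a finite set, such that $1+t(x)(a-x)$ is bounded away from zero on $[a_-,a_+]^2$ and
\[
\frac12\int\log\bigl(1+t(x)(a-x)\bigr)\,\dd\F_\Am(a)\ge\bigl(J(x)\wedge m\bigr)-\frac\epsilon2 .
\]
The integrands are uniformly Lipschitz in $a$. Replacing $\F_\Am$ by the empirical distribution of $\Am$ therefore changes the integral by $o(1)$, uniformly in $x$.

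Since $k=o(N)$, the event $\|\Gm^\top\Gm/N-\Id_k\|<\delta$ has probability at least $\frac12$ for large $N$. Together with $\|\Wm_k-\Xm\|<\delta$, it implies $|\gv_l^\top(\Am-x_l\Id_N)\gv_l|\le C\delta N$ for all $l$. The two events are independent, and so are the columns of $\Gm$. Markov's inequality gives
\begin{align*}
\PP(\|\Wm_k-\Xm\|<\delta)&\le2\prod_{l\le k}e^{C|t(x_l)|\delta N}\,\EE\,e^{-\frac12t(x_l)\gv_l^\top(\Am-x_l\Id_N)\gv_l}\\
&=2\prod_{l\le k}e^{C|t(x_l)|\delta N}\det\bigl(\Id_N+t(x_l)(\Am-x_l\Id_N)\bigr)^{-\frac12}.
\end{align*}
For small $\delta$ this is (U).

\emph{Proof of (L).} The function $J$ is uniformly continuous on $\mathcal K$. After rounding the $x_l$ and halving $\delta$ and $\epsilon$, we may assume that they belong to a fixed finite subset of $\mathcal K$. For each point $x$ of this subset, choose a feasible $s_x$ in \eqref{dual} within $\epsilon/2$ of the infimum. Let $\mathbb Q$ be the law under which the entries $G_{il}$ are independent centered Gaussians with variances $s_{x_l}(a_i)$.

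Under $\mathbb Q$, the means of $\Gm^\top\Gm/N$ and $\Gm^\top\Am\Gm/N$ are $\Id_k+o(1)$ and $\Xm+o(1)$ in norm. For a unit vector $\vv\in\RR^k$, the coordinates of $\Gm\vv$ are independent Gaussians with bounded variances. Bernstein's inequality and a $\frac14$-net of at most $9^k=e^{o(N)}$ unit vectors show that both matrices concentrate in norm around their means. Hence the event $\mathcal E\doteq\{\|\Wm_k-\Xm\|<\delta\}$ satisfies $\mathbb Q(\mathcal E)\to1$, uniformly in $\Xm$. Moreover,
\[
{\rm KL}(\mathbb Q\,\|\,\PP)=\frac12\sum_{i,l}\bigl(s_{x_l}(a_i)-1-\log s_{x_l}(a_i)\bigr)\le N\sum_lJ(x_l)+\Bigl(\frac\epsilon2+o(1)\Bigr)Nk .
\]
The entropy inequality $\log\PP(\mathcal E)\ge-({\rm KL}(\mathbb Q\,\|\,\PP)+\log2)/\mathbb Q(\mathcal E)$ now gives (L).\qed

\begin{thebibliography}{99}
\bibitem{biane} P.~Biane, ``Processes with free increments,'' \emph{Math. Z.}, vol.~227, 1998.
\bibitem{pastur} L.~Pastur and V.~Vasilchuk, ``On the law of addition of random matrices,'' \emph{Comm. Math. Phys.}, vol.~214, 2000.
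\bibitem{kargin} V.~Kargin, ``Subordination for the sum of two random matrices,'' \emph{Ann. Probab.}, vol.~43, 2015.
\bibitem{bao} Z.~Bao, L.~Erd\H{o}s, and K.~Schnelli, ``Local law of addition of random matrices on optimal scale,'' \emph{Comm. Math. Phys.}, vol.~349, 2017.
\bibitem{CO} B.~\c{C}akmak and M.~Opper, ``Inverse of a sum of random matrices: A dynamical mean-field approach,'' arXiv:2609.21140, 2026.
\bibitem{lejeune} D.~LeJeune, P.~Patil, H.~Javadi, R.~G. Baraniuk, and R.~J. Tibshirani, ``Asymptotics of the sketched pseudoinverse,'' arXiv:2211.03751, 2022.
\bibitem{derezinski} M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney, ``Precise expressions for random projections: Low-rank approximation and randomized Newton,'' arXiv:2006.10653, 2020.
\bibitem{misiakiewicz} T.~Misiakiewicz and B.~Saeed, ``A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator,'' arXiv:2403.08938, 2024.
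\bibitem{ma} R.~Ma and T.~Misiakiewicz, ``The anisotropic local law for sample covariance matrices under quadratic-form concentration,'' arXiv:2609.09440, 2026.
\bibitem{muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{GM05} A.~Guionnet and M.~Ma\"ida, ``A Fourier view on the R-transform and related asymptotics of spherical integrals,'' \emph{J. Funct. Anal.}, vol.~222, 2005.
\bibitem{GH} A.~Guionnet and J.~Husson, ``Asymptotics of $k$ dimensional spherical integrals and applications,'' \emph{ALEA}, vol.~19, 2022.
\bibitem{HK} J.~Husson and J.~Ko, ``Spherical integrals of sublinear rank,'' arXiv:2208.03642, 2022.
\bibitem{GM20} A.~Guionnet and M.~Ma\"ida, ``Large deviations for the largest eigenvalue of the sum of two random matrices,'' \emph{Electron. J. Probab.}, vol.~25, 2020.
\bibitem{desrosiers} P.~Desrosiers, ``Duality in random matrix ensembles for all $\beta$,'' \emph{Nuclear Phys. B}, vol.~817, 2009.
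\bibitem{MP} P.~Mergny and M.~Potters, ``Rank one HCIZ at high temperature: Interpolating between classical and free convolutions,'' \emph{SciPost Phys.}, vol.~12, 2022.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.
\bibitem{FR} P.~J. Forrester and E.~M. Rains, ``Interpretations of some parameter dependent generalizations of classical matrix ensembles,'' \emph{Probab. Theory Related Fields}, vol.~131, 2005.
\bibitem{FKG} C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Comm. Math. Phys.}, vol.~22, 1971.
\bibitem{KR} S.~Karlin and Y.~Rinott, ``Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions,'' \emph{J. Multivariate Anal.}, vol.~10, 1980.
\bibitem{EPW} J.~D. Esary, F.~Proschan, and D.~W. Walkup, ``Association of random variables, with applications,'' \emph{Ann. Math. Statist.}, vol.~38, 1967.
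\bibitem{lindqvist} B.~H. Lindqvist, ``Association of probability measures on partially ordered spaces,'' \emph{J. Multivariate Anal.}, vol.~26, 1988.
\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{CS} B.~Collins and P.~\'Sniady, ``Integration with respect to the Haar measure on unitary, orthogonal and symplectic group,'' \emph{Comm. Math. Phys.}, vol.~264, 2006.
\bibitem{DE} P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem{SW} R.~Schneider and W.~Weil, \emph{Stochastic and Integral Geometry}. Springer, 2008.
\bibitem{BGH} S.~Belinschi, A.~Guionnet, and J.~Huang, ``Large deviation principles via spherical integrals,'' arXiv:2004.07117, 2020.
\end{thebibliography}
\end{document}
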